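# Closed-form confidence intervals for two-arm network meta-analysis with unstructured heterogeneity, and a Lovász-number criterion for efficiency in well-connected networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study network meta-analysis in which the between-study covariance matrix is unstructured and each comparison has been studied a bounded number of times. The heterogeneity parameters are then at least as numerous as the studies, up to a constant, and Bartlett-type expansions do not apply. We assume two-arm studies, the normal model, known within-study variances of comparable size, bounded heterogeneity and a well-connected network.

We ask when a prespecified comparison can be analyzed as well as if the covariance matrix were known. For two treatments with comparable and growing numbers of direct comparators, we give a necessary and sufficient condition. An equivariant interval with uniformly nominal limiting coverage and the known-covariance length exists if and only if a relaxed, normalized Lovász number tends to zero for the graph of comparators of each treatment. A closed-form interval then has these properties.

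In connected random networks with $p+1$ treatments and $n\gg p\log p$ studies, the minimax relative increase in mean squared error has exact order $\min(1,p^{3/2}/n)$. By contrast, when $n/p\to\infty$, the usual maximum likelihood and restricted maximum likelihood Wald intervals are valid and efficient on average over all comparisons.

## 1 Introduction

Network meta-analysis (NMA) combines trials that compare different pairs of treatments. Disagreement between trials is described by random effects with a covariance matrix $V$. Most analyses assume one heterogeneity variance for all comparisons. The assumption can be dropped by leaving $V$ unstructured [1, 2], but a network of $p+1$ treatments then has $q=p(p+1)/2$ heterogeneity parameters.

Estimating these parameters affects both the coverage and the length of confidence intervals. Noma et al. [3] corrected the coverage by the bootstrap, and Sugasawa and Noma [4] by Monte Carlo conditioning. Kojima [5] gave analytic Bartlett-type adjustments for the maximum likelihood estimator (MLE) and the restricted maximum likelihood estimator (REMLE). One term in these adjustments is the variance inflation caused by estimated weights, which goes back to Kackar and Harville [6]. Kojima's simulations indicate that the bias grows with the number of treatments, while the expansions keep $p$ and $q$ fixed.

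Here we consider a network with many treatments and few studies per comparison. No comparison variance can be estimated consistently from its own studies, as in the problem of Neyman and Scott [7]. Efficient weighting under unknown variances is possible when the variance is a regular function of covariates of fixed dimension [8, 9]. An unstructured network has no such covariates. The only relation between its variances is that $V$ is positive semidefinite.

This constraint is known to act as a regularizer. Slawski, Li and Hein [10] proved this for prediction error in trace regression, and related bounds appear in matrix completion [11]. For random effects of growing dimension, Hermann and Holzmann [12] study covariance selection under conditions that require $p^2/n\to0$. Ekvall and Bottai [13] approximate the distribution of the score at the true parameter. These results do not determine the cost of an unknown $V$ for a given treatment effect.

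In this paper, we determine when that cost vanishes, for well-connected networks of two-arm studies with bounded variances and bounded replication. The answer depends on how the *comparators* of a treatment have been compared with one another. It is expressed by a relaxation $\Theta$ of the Lovász number [14]. For two treatments with comparably many comparators, the minimax inflation lies between constant multiples of $\Theta$ and $\Theta^{1/2}$.

In random networks with $n\gg p\log p$, we find the exact order of the inflation. The number of studies needed is of larger order than $p^{3/2}$, although there are about $p^2/2$ parameters. We also show that $n/p\to\infty$ suffices for the MLE and REMLE if performance is averaged over all comparisons.

Several devices are borrowed. Matrices of phases are used in angular synchronization [15], spectral thresholding in matrix estimation [16], leave-one-out weights in [9], and Gaussian smoothing with an entropy inequality in PAC-Bayesian analysis [17].

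In Section 2, we introduce the model. In Section 3, we construct the interval and give the criterion. In Section 4, we treat random networks. In Section 5, we study the MLE and REMLE. Section 6 gives examples, and Section 7 is the discussion. The proofs are in the Appendix.

## 2 The random effects meta-analysis model and the oracle interval

### 2.1 Random effects meta-analysis model

The treatments are $0,1,\dots,p$, with average effects $\mu=(\mu_1,\dots,\mu_p)^T$ relative to $\mu_0=0$. There are $n$ independent two-arm studies, which form a connected network. Study $i$ has effects $\beta_i\sim\mathcal N(\mu,V)$ and reports $y_i\mid\beta_i\sim\mathcal N(x_i^T\beta_i,s_i^2)$, where $s_i$ is known. If it compares $j$ with $l$, then $x_i^T\mu=\mu_j-\mu_l$, and we write $\tau_{jl}^2=x_i^TVx_i$. The marginal model is
$$
y=X\mu+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Sigma(V)),\qquad \Sigma(V)=\operatorname{diag}(s_i^2+x_i^TVx_i).
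$$
The true weights are $w_i=(s_i^2+x_i^TVx_i)^{-1}$.

**Condition A.** For known positive constants $s_-,s_+,\bar\tau$, we have $s_-\le s_i\le s_+$ for all $i$, and $V$ belongs to
$$
\mathcal V=\{V\succeq0:\ x_i^TVx_i\le\bar\tau^2\text{ for all }i\}.
$$

No rank or sparsity condition is imposed, and $V$ need not be identifiable.

The *algebraic connectivity* of a network is the second smallest eigenvalue of its Laplacian, with one edge for each study. The letters $c,C$ denote positive constants that may change from line to line. All constants depend only on $s_-,s_+,\bar\tau$, the level $\alpha$, and the constants $k,\gamma$ introduced below.

### 2.2 The oracle interval

Let $\psi=r^T\mu=\mu_a-\mu_b$. If $V$ were known, we would use the *oracle interval* $\hat\psi_V\pm z_{\alpha/2}h$. Here $z_{\alpha/2}$ is the upper normal quantile and
$$
\hat\psi_V=r^T(X^T\Sigma^{-1}X)^{-1}X^T\Sigma^{-1}y,\qquad h^2=h(V)^2=r^T(X^T\Sigma^{-1}X)^{-1}r .
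$$
We measure the cost of not knowing $V$ by the minimax inflation
$$
\mathcal R=\inf_{\hat\psi}\ \sup_{\mu\in\mathbb R^p,\,V\in\mathcal V}\frac{\mathbb E(\hat\psi-\psi)^2}{h(V)^2}-1,
$$
where the infimum is over all estimators.

An estimator or interval is *equivariant* if replacing $y$ by $y+X\delta$ shifts it by $r^T\delta$. For an equivariant interval $\hat\psi\pm z_{\alpha/2}\hat h$, both $\Delta=\hat\psi-\hat\psi_V$ and $\hat h$ are functions of the oracle residuals. They are therefore independent of $\hat\psi_V$. With $F(x,v)=P(|\mathcal N(0,1)+x|\le v)$, this gives
$$
\mathbb E(\hat\psi-\psi)^2=h^2+\mathbb E\Delta^2,\qquad \text{coverage}=\mathbb E\,F(\Delta/h,\ z_{\alpha/2}\hat h/h).\tag{2.1}
$$
Since $F$ is 1-Lipschitz in each argument,
$$
|\text{coverage}-(1-\alpha)|\le(\mathbb E|\Delta|+z_{\alpha/2}\mathbb E|\hat h-h|)/h.\tag{2.2}
$$

## 3 Confidence interval for a prespecified comparison

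### 3.1 A relaxed Lovász number

Let $N_a$ be the set of treatments other than $b$ that have been compared directly with $a$, and let $d_a=|N_a|$. The *comparator graph* $G_a$ has vertex set $N_a$. Two vertices are adjacent if some study compares them. Define $N_b,d_b,G_b$ in the same way.

**Condition B.** Each comparison has at most $k$ studies. For some $d$ and a constant $\gamma>0$, we have $d_a,d_b\in[\gamma d,d]$, and the network with $a$ and $b$ deleted has algebraic connectivity at least $\gamma d$.

The last requirement says that the rest of the network is estimated about as precisely as $a$ and $b$, or better.

For a graph $G$ with $m$ vertices, let $J$ be the $m\times m$ matrix of ones, and define
$$
\Theta(G)=\frac1m\min_B\Big\{\lambda_{\max}(J-B)+\frac{\|B\|_F}{\sqrt m}\Big\}.\tag{3.1}
$$
The minimum is over real symmetric matrices $B$ that vanish outside the edges of $G$, in particular on the diagonal. This convex program depends only on the network diagram. Without the Frobenius term, the minimum is the Lovász number $\vartheta(G)$ [14].

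Write the largest eigenvalue as a maximum over positive semidefinite matrices of trace one. The minimax theorem then gives
$$
\Theta(G)=\frac1{m^2}\max\Big\{\sum_{j,l}\Gamma_{jl}:\ \Gamma\succeq0,\ \operatorname{tr}\Gamma=m,\ \sum_j\sum_{l\sim j}\Gamma_{jl}^2\le m\Big\}.\tag{3.2}
$$
Let $\bar t$ be the average degree of $G$. Taking $B=0$ in (3.1), and a convex combination of $J$ and $I$ in (3.2), we obtain
$$
m^{-1/2}\le\min(1,\bar t^{-1/2})\le\Theta(G)\le1.\tag{3.3}
$$
We put $\Theta=\max\{\Theta(G_a),\Theta(G_b)\}$.

### 3.2 Construction of the interval

For each studied pair $(j,l)$, orient its studies so that they estimate $\mu_j-\mu_l$. Let $Z_{jl}$ be the average of $\exp(\mathrm i y_i+s_i^2/2)$ over these studies, where $\mathrm i^2=-1$. Then $Z_{lj}=\overline{Z_{jl}}$, $|Z_{jl}|\le C$, and
$$
\mathbb EZ_{jl}=\Phi_{jl}:=\exp\{\mathrm i(\mu_j-\mu_l)-\tau_{jl}^2/2\}.
$$
The full array $(\Phi_{jl})$ is the second moment matrix of the phases $e^{\mathrm i\beta}$ of one study's effects. It is therefore positive semidefinite with unit diagonal.

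From now on, $\Phi$ denotes its block on $N_a$, and $f=(\Phi_{ja})_{j\in N_a}$. The moduli $|f_j|$ determine the weights of the studies of $a$ against $N_a$. A Schur complement gives $\Phi\succeq ff^*$. If $tI+B\succeq J$, then the Schur product theorem gives, for the entrywise product $\circ$,
$$
tI+B\circ\Phi=(tI+B)\circ\Phi\succeq\Phi\succeq ff^*.\tag{3.4}
$$
The left side can be estimated without bias from the studies *among the comparators*. When its trace is small, it confines $f$ near a subspace of small dimension. This leads to the following procedure.

**[Step 1.]** Let $B$ solve (3.1) for $G_a$. Put $t=\lambda_{\max}(J-B)$ and $\lambda=d_a\Theta(G_a)^{1/2}$. Retain the comparators whose row of $B$ has Euclidean norm at most $\lambda$.

**[Step 2.]** On the retained comparators, form $\hat M=tI+B\circ Z$. Let $P$ be the projection onto its eigenvectors with eigenvalues of modulus greater than $\lambda$. Extend $P$ by zeros to $N_a$.

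**[Step 3.]** Put $\hat f_j=\sum_{l\ne j}P_{jl}Z_{la}$, and let $\hat\tau_j^2$ be $-2\log|\hat f_j|$ truncated to $[0,\bar\tau^2]$. A study $i$ that estimates $\mu_{j(i)}-\mu_a$, with $j(i)\in N_a$, receives the weight $\hat w_i=(s_i^2+\hat\tau_{j(i)}^2)^{-1}$.

**[Step 4.]** Let $\bar\mu$ be the ordinary least squares fit to the network without $a$ and $b$, with any normalization. Summing over the studies of Step 3, put
$$
\hat W_a=\sum_i\hat w_i,\qquad \tilde\mu_a=\hat W_a^{-1}\sum_i\hat w_i(\bar\mu_{j(i)}-y_i).
$$
Repeat the steps for $b$ with the same $\bar\mu$. The interval is
$$
\tilde\psi\pm z_{\alpha/2}\tilde h,\qquad\tilde\psi=\tilde\mu_a-\tilde\mu_b,\qquad\tilde h^2=\hat W_a^{-1}+\hat W_b^{-1}.\tag{3.5}
$$

Step 1 does not use the outcomes. The other steps need two eigendecompositions and one least squares fit, with no likelihood maximization or resampling.

**Theorem 1.** *Assume Conditions A and B, with $d$ at least a constant $d_0$.*

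*(i) For every $\mu$ and every $V\in\mathcal V$, the interval (3.5) satisfies*
$$
\mathbb E(\tilde\psi-\psi)^2\le(1+C\Theta^{1/2})h^2,\qquad |\text{coverage}-(1-\alpha)|+\mathbb E|\tilde h/h-1|\le C\Theta^{1/4}.
$$

*(ii) The minimax inflation satisfies $c\,\Theta\le\mathcal R\le C\,\Theta^{1/2}$.*

*(iii) Consider a sequence of networks with fixed constants and $d\to\infty$. Equivariant intervals with coverage at least $1-\alpha-o(1)$ and expected length at most $(1+o(1))\,2z_{\alpha/2}h(V)$, uniformly in $\mu$ and $V\in\mathcal V$, exist if and only if $\Theta\to0$.*

## 4 The exact order in random networks

Suppose that each pair of treatments is studied once with probability $\pi$, independently, and is otherwise not studied. We analyze the realized network, so the least favorable $V$ may depend on it.

In $G_a$, a comparator has about $\pi d_a\asymp n^2/p^3$ neighbors. By (3.3), the inflation cannot vanish unless this number diverges. The resulting lower bound is attained with an explicit choice in Step 1.

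**[Step 1′.]** Let $A$ be the adjacency matrix of $G_a$. Put $B=A/\pi$, $t=1$ and $\lambda=C_1(d_a/\pi)^{1/2}$, where $C_1$ is a sufficiently large constant. Retain the comparators of degree at most $2\pi d_a$ in $G_a$.

**Theorem 2.** *Assume Condition A. Fix $a,b$, and let $p\to\infty$ with $\pi p/\log p\to\infty$. With probability tending to one, the network satisfies*
$$
c\min(1,p^{3/2}/n)\le\mathcal R\le C\min(1,p^{3/2}/n).
$$
*On the same event, the estimator in (3.5) with Step 1′ attains the upper bound. Its coverage error and $\mathbb E|\tilde h/h-1|$ are at most $C(p^{3/2}/n)^{1/2}$, uniformly in $\mu$ and $V\in\mathcal V$.*

## 5 The MLE and REMLE over all comparisons

The least favorable matrices in Theorems 1 and 2 are chosen for one comparison. We now show that, for any single $V$, the standard analysis works for most comparisons with far fewer studies.

Let $\hat V$ be a global maximizer over $\mathcal V$ of the likelihood or of the restricted likelihood. Both profile criteria are unchanged when $y$ is replaced by $y+X\delta$. Ties are broken by any measurable rule with the same invariance. The Wald interval is $\hat\psi_{\hat V}\pm z_{\alpha/2}h(\hat V)$. We write $\operatorname{avg}$ for the average over all pairs of treatments.

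A Taylor expansion in $\hat V-V$ is unavailable, because $V$ need not be identifiable. We use instead that, at a fixed mean, the fitted variances do not depend on the signs of the residuals.

**Theorem 3.** *Assume Condition A, and suppose that the whole network has algebraic connectivity at least $\gamma n/p$. If $\rho=\sqrt{p/n}$ is at most a constant $\rho_0$, then for every $\mu$ and every $V\in\mathcal V$,*
$$
\operatorname{avg}\mathbb E(\hat\psi_{\hat V}-\psi)^2\le\{1+C\rho\log(1/\rho)\}\operatorname{avg}h^2,
$$
$$
\operatorname{avg}\big\{|\text{coverage}-(1-\alpha)|+\mathbb E|h(\hat V)/h-1|\big\}\le C\sqrt{\rho\log(1/\rho)} .
$$

In random networks with $p\log p\ll n\ll p^{3/2}$, Theorems 2 and 3 both apply. For each $V$, almost all comparisons are estimated efficiently. Yet for a prespecified comparison, no method is efficient uniformly in $V$.

## 6 Applications to particular networks

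### 6.1 The complete network

Suppose that every comparison has $k$ studies and that all variances are equal. The $q$ comparison variances can serve as the parameters. Each has asymptotic relative variance $2/k$, and each comparison has leverage $2/(p+1)$. The second-order inflation term of [5, 6] is therefore $(2/k)(p-1)/(p+1)$.

Used formally with $k=1$, this term suggests that estimating $V$ triples the variance. Theorem 2 with $\pi=1$ shows that the minimax inflation has order $p^{-1/2}$. Theorem 3 bounds the average inflation of the REMLE by $Cp^{-1/2}\log p$.

### 6.2 Comparisons only between drug classes

Divide the treatments into $m\ge2$ classes of equal size, and study each pair from different classes once. Condition B holds for large $p$.

Let $g$ be the size of the largest class within $N_a$. This class is an independent set of $G_a$, so $\Theta(G_a)\ge g/d_a$. Taking $B$ to be the adjacency matrix gives $\Theta(G_a)\le g/d_a+d_a^{-1/2}$.

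As $p\to\infty$, the oracle interval can therefore be matched if and only if $m\to\infty$. With three classes it cannot be matched, although $n\asymp p^2$ and every studied comparison lies in about $p/3$ triangles. Counting studies or triangles does not decide the question.

## 7 Discussion

With few studies per comparison, the heterogeneity of one treatment's studies can be learned from trials that do not contain that treatment. Under Conditions A and B, the number $\Theta$ decides whether this information suffices. It can be computed before any outcome is seen.

The results have several limits. They concern two-arm studies, normal errors, known within-study variances and a known heterogeneity bound. For general networks, the bounds on $\mathcal R$ differ by a square root. Theorem 1(i) gives no useful coverage guarantee when $\Theta$ is large. Theorem 3 concerns global maximizers, and we do not know whether the REMLE is efficient for each comparison whenever $\Theta\to0$.

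We have not optimized the constants or carried out simulations. The theorems thus do not establish good performance in networks with only a few treatments.

## Appendix

### A.1 From the projection to the interval

Assume Conditions A and B. Let $\omega\ge d^{-1/2}$ be a number such that, for both $a$ and $b$,
$$
\mathbb E\{\|(I-P)f\|^2+\operatorname{rank}P\}\le\omega d.\tag{A.1}
$$
We show that
$$
\mathbb E(\tilde\psi-\hat\psi_V)^2\le C\omega h^2,\qquad\mathbb E|\tilde h/h-1|\le C\sqrt\omega.\tag{A.2}
$$

*Equivariance.* Replacing $y$ by $y+X\delta$ conjugates $\hat M$ and $P$ by $\operatorname{diag}(e^{\mathrm i\delta_j})$. It multiplies $\hat f_j$ by $e^{\mathrm i(\delta_j-\delta_a)}$. The weights are unchanged, so (3.5) is equivariant.

*The oracle.* Let $W_a,W_b,\mu_a^*,\psi^*$ be the quantities of Step 4 computed with the true weights. Put $h_0^2=W_a^{-1}+W_b^{-1}\asymp1/d$. The normalization of $\bar\mu$ cancels, so we may assume that the errors $\delta_j=\bar\mu_j-\mu_j$ sum to zero. By Condition B, they are normal with covariance at most $(C/d)I$. They are independent of the studies of $a$ and $b$.

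The coefficient vector of $\delta$ in $\psi^*$ has squared norm at most $C/d$. Hence $\operatorname{Var}\psi^*\le h_0^2+C/d^2$.

Let $\upsilon$ be the change in $\mu$ that raises treatment $a$ by $(h_0^2W_a)^{-1}$ and lowers $b$ by $(h_0^2W_b)^{-1}$, relative to all other treatments. Then $r^T\upsilon=1$. At most $k$ studies compare $a$ with $b$, so
$$
\sum_iw_i(x_i^T\upsilon)^2\le h_0^{-2}+C.\tag{A.3}
$$
By the Cauchy–Schwarz inequality, $h^2$ is at least the reciprocal of the left side. As $\psi^*$ is linear and unbiased, it follows that
$$
|h^2-h_0^2|\le C/d^2,\qquad\mathbb E(\psi^*-\hat\psi_V)^2=\operatorname{Var}\psi^*-h^2\le C/d^2.\tag{A.4}
$$

*The weights.* Let $z=(Z_{ja})_{j\in N_a}$. Its coordinates are bounded and independent, and they are independent of $P$. We have
$$
\hat f-f=P(z-f)-(I-P)f-\operatorname{diag}(P)z,
$$
so $\mathbb E\|\hat f-f\|^2\le C\omega d$. The map from $\hat f_j$ to $\hat w_i$ is Lipschitz and sends $f_j$ to $w_i$. Thus $u_i=\hat w_i-w_i$ satisfies $\mathbb E\|u\|^2\le C\omega d$. Since $|\hat W_a-W_a|\le C\sqrt d\,\|u\|$, the second bound in (A.2) follows from (A.4).

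*The estimate.* Let $\bar\varepsilon$ and $\bar\delta$ be the $w$-weighted means of $\varepsilon_i$ and $\delta_{j(i)}$ over the studies of Step 3. Then
$$
\hat W_a(\tilde\mu_a-\mu_a^*)=-\sum_iu_i\varepsilon_i+\bar\varepsilon\sum_iu_i+\sum_iu_i(\delta_{j(i)}-\bar\delta).\tag{A.5}
$$
We bound the second moment of each term by $C\omega d$.

For the first term, put $U_j=\sum_{j(i)=j}u_i\varepsilon_i$. Its coefficients do not involve the studies of the pair $(j,a)$. Hence $\sum_j\mathbb EU_j^2\le C\,\mathbb E\|u\|^2$. For $l\ne j$, let $U_j^{(l)}$ be $U_j$ recomputed with the $l$th term also omitted from $\hat f_j$.

Integrating over the errors of the pair $(l,a)$ gives $\mathbb EU_j^{(l)}U_l=0$. Integrating over those of $(j,a)$ gives $\mathbb E(U_j-U_j^{(l)})U_l^{(j)}=0$. By the Lipschitz property,
$$
|\mathbb EU_jU_l|=|\mathbb E(U_j-U_j^{(l)})(U_l-U_l^{(j)})|\le C\,\mathbb E|P_{jl}|^2 .
$$
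The sum over $j,l$ is at most $C\,\mathbb E\operatorname{rank}P$.

For the second term, equivariance shows that $u$ depends on the studies of Step 3 only through $\varepsilon_i-\bar\varepsilon$. So $u$ is independent of $\bar\varepsilon$, and the second moment is at most $C\,\mathbb E\|u\|^2$.

The square of the third term is at most $C\|u\|^2Y$, where $Y=\sum_{j\in N_a}\delta_j^2$. Here $\mathbb EY\le C$, $\operatorname{Var}Y\le C/d$ and $\|u\|^2\le Cd$. Therefore
$$
\mathbb E\|u\|^2Y\le C\,\mathbb E\|u\|^2+Cd\,\mathbb E|Y-\mathbb EY|\le C\omega d+C\sqrt d\le C\omega d .
$$
Since $\hat W_a\ge cd$, the first bound in (A.2) follows from (A.4), (A.5) and the same argument for $b$.

### A.2 The projection and the proof of Theorem 1(i)

Let $\mathsf N(\Xi,x)$ be the number of singular values of $\Xi$ greater than $x$.

**Lemma 1.** *Let $\hat M=M+\Xi$ be Hermitian, where $M\succeq ff^*$ and $f$ are nonrandom. Suppose that $\mathbb E\|\Xi x\|^2\le C\lambda^2\|x\|^2$ for every fixed $x$. Let $P$ project onto the eigenvectors of $\hat M$ with eigenvalues of modulus greater than $\lambda$. Then*
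$$
\mathbb E\|(I-P)f\|^2\le C\lambda,\qquad\operatorname{rank}P\le2\operatorname{tr}M/\lambda+\mathsf N(\Xi,\lambda/2).
$$

*Proof.* Write $f=M^{1/2}g$ with $\|g\|\le1$. Splitting the spectrum of $M$ at $\lambda$ gives $f=f_0+Mx$, with nonrandom vectors satisfying $\|f_0\|^2\le\lambda$ and $\|x\|^2\le1/\lambda$. Thus $f=f_0+\hat Mx-\Xi x$. Since $\|(I-P)\hat M\|\le\lambda$,
$$
\|(I-P)f\|\le2\sqrt\lambda+\|\Xi x\|.
$$
This proves the first claim. The second follows from Weyl's inequality, which gives $\mathsf N(\hat M,\lambda)\le\mathsf N(M,\lambda/2)+\mathsf N(\Xi,\lambda/2)$. ∎

Write $\Theta_a=\Theta(G_a)$. In Step 1, $t\le d_a\Theta_a$ and $\|B\|_F^2\le d_a^3\Theta_a^2$. At most $\|B\|_F^2/\lambda^2\le d_a\Theta_a$ comparators are discarded. Each adds at most one to $\|(I-P)f\|^2$.

On the retained set, take $M=tI+B\circ\Phi$ and $\Xi=B\circ(Z-\Phi)$. The entries within a row of $\Xi$ are independent and centered. Together with (3.4) and the bound on the retained rows of $B$, this verifies the assumptions of Lemma 1. Moreover,
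$$
\operatorname{tr}M/\lambda\le d_a\Theta_a^{1/2},\qquad\mathbb E\,\mathsf N(\Xi,\lambda/2)\le4\,\mathbb E\|\Xi\|_F^2/\lambda^2\le Cd_a\Theta_a .
$$
So (A.1) holds with $\omega=C\Theta^{1/2}$, and $\omega\ge d^{-1/2}$ by (3.3). Now apply (A.2), (2.1) and (2.2). ∎

### A.3 Proof of Theorem 1(ii)

The upper bound follows from (i). For the lower bound, assume without loss of generality that $\Theta=\Theta(G_a)$.

*A family of covariance matrices.* Write an optimal matrix in (3.2) as $\Gamma_{jl}=\langle g_j,g_l\rangle$. Let $v_a$ be the unit vector in the direction of $\sum_jg_j$, and put
$$
\nu_j=1+\Gamma_{jj}+\sum_{l\sim j}\Gamma_{jl}^2,\qquad v_j=g_j/\sqrt{\nu_j}\qquad(j\in N_a).
$$
Then $\sum_j\nu_j\le3d_a$ and $\sum_j\sqrt{\nu_j}\langle v_a,v_j\rangle=d_a\sqrt\Theta$. Consequently,
$$
\|v_j\|\le1,\qquad\sum_{l\sim j}\langle v_j,v_l\rangle^2\le1,\qquad\sum_{j\in N_a}\langle v_a,v_j\rangle^2\ge d_a\Theta/3,\tag{A.6}
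$$
where the last bound is the Cauchy–Schwarz inequality.

Let $\eta_j$, $j\in N_a$, be independent uniform signs. Attach the vector $\bar\tau v_a/2$ to $a$, the vector $\bar\tau\eta_jv_j/2$ to $j\in N_a$, and zero to every other treatment. Let $V_\eta$ be the Gram matrix of their differences from the vector of treatment $0$. Each $\tau_{jl}$ is the distance between two of these vectors, so $V_\eta\in\mathcal V$.

*Each sign remains uncertain.* Reversing $\eta_j$ changes $\tau_{jl}^2$ by $\bar\tau^2|\langle v_j,v_l\rangle|$ for $l\in N_a\cup\{a\}$. It changes no other variance. Fix the other signs, and let $p_+,p_-$ be the two densities of $\varepsilon$, with study variances $\sigma_{i\pm}^2$. By (A.6) and the bound $k$ on replication,
$$
\int\sqrt{p_+p_-}=\prod_i\Big(\frac{2\sigma_{i+}\sigma_{i-}}{\sigma_{i+}^2+\sigma_{i-}^2}\Big)^{1/2}\ge\exp\Big\{-C\sum_i(\sigma_{i+}^2-\sigma_{i-}^2)^2\Big\}\ge c.
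$$
Hence $\int\min(p_+,p_-)\ge c$. Since $P(|\varepsilon_i|\le x)\le x/s_-$, we also have $\int\varepsilon_i^2\min(p_+,p_-)\ge c$.

Let $i$ be a study of the pair $(j,a)$, with possible weights $w_{i\pm}$. Conditioning on the other signs can only reduce the expected posterior variance. Thus
$$
\mathbb E\{\varepsilon_i^2\operatorname{Var}(w_i\mid\varepsilon)\}\ge(w_{i+}-w_{i-})^2\,\mathbb E\!\int\frac{\varepsilon_i^2\,p_+p_-}{2(p_++p_-)}\ge c\langle v_a,v_j\rangle^2.\tag{A.7}
$$

*Loss of information.* The sum $W_b$ does not depend on $\eta$. The sum $W_a\asymp d$ has $d_a$ independent bounded terms, so $\mathbb EW_a^{-1}\le(\mathbb EW_a)^{-1}+C/d^2$. Define $h_0$ and $\upsilon$ as in A.1, with $\mathbb EW_a$ in place of $W_a$. By (A.4), $\mathbb Eh(V_\eta)^2\le h_0^2(1+C/d)$.

Consider the location family $y=\psi X\upsilon+\varepsilon$, where $\varepsilon$ has the mixture distribution over $\eta$. Its score is $\sum_i\mathbb E(w_i\mid\varepsilon)\,\varepsilon_i\,x_i^T\upsilon$. The posterior means depend only on the squared errors. Given these squares, the signs of the errors are independent and uniform. All cross terms therefore vanish, and the Fisher information is
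$$
\mathcal I=\sum_i(x_i^T\upsilon)^2\big[\mathbb Ew_i-\mathbb E\{\varepsilon_i^2\operatorname{Var}(w_i\mid\varepsilon)\}\big]\le h_0^{-2}+C-cd\,\Theta .
$$
Here we used (A.3) for the mean weights, then (A.6) and (A.7).

The van Trees inequality [18] bounds the Bayes risk below by $1/(\mathcal I+\mathcal I_0)$, where $\mathcal I_0$ is the information of a smooth prior for $\psi$. Spreading the prior makes $\mathcal I_0$ arbitrarily small. Hence
$$
1+\mathcal R\ge\frac1{\mathcal I\,\mathbb Eh(V_\eta)^2}\ge1+c\,\Theta-C/d .
$$
Since $\Theta\ge d^{-1/2}$, the claim follows for $d\ge d_0$. ∎

### A.4 Proof of Theorem 1(iii)

Sufficiency follows from (i). For necessity, write $z=z_{\alpha/2}$, let $\phi$ be the standard normal density, and put
$$
g(x,v)=F(0,z)+2\phi(z)(v-z)-F(x,v),\qquad v\ge0.
$$
The function $F(0,\cdot)$ is strictly concave, and $F(x,v)$ is strictly decreasing in $|x|$ for $v>0$. Thus $g\ge0$, and $g$ is bounded away from zero on $\{|x|\ge x_0\}$ for every $x_0>0$.

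For intervals as in (iii), (2.1) gives $\mathbb Eg(\Delta/h,z\hat h/h)\to0$. Their midpoints $\hat\psi$ therefore satisfy $\sqrt d\,\Delta\to0$ in probability, uniformly in the parameters.

Let $\bar\psi$ be the ordinary least squares estimator from the whole network. Truncate $\hat\psi$ to the range $\bar\psi\pm L/\sqrt d$, and call the result $\hat\psi_L$. It is equivariant, and
$$
\sqrt d\,|\hat\psi_L-\hat\psi_V|\le\min(\sqrt d\,|\Delta|,2L)+(\sqrt d\,|\bar\psi-\hat\psi_V|-L)_+ .
$$
The first term tends to zero in mean square. The variable $\sqrt d\,(\bar\psi-\hat\psi_V)$ is centered normal with bounded variance. Letting $d\to\infty$ and then $L\to\infty$, we obtain $\limsup\mathcal R\le0$ from (2.1). By (ii), $\Theta\to0$. ∎

### A.5 Proof of Theorem 2

We use two random matrix bounds.

(a) Let $A$ be the adjacency matrix of a random graph on $m$ vertices with edge probability $\pi$, and let $T=\pi m\ge1$. The following holds with probability at least $1-1/m$. If deleting the edges at a set of at most $10m/T$ vertices leaves all degrees at most $2T$, then the resulting matrix satisfies $\|A'-\mathbb EA\|\le C\sqrt T$ [19, Theorem 1.1].

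(b) Let $W$ be an $m\times m$ Hermitian matrix supported on the edges of a fixed graph of maximum degree $D$. Suppose that its entries above the diagonal are independent, centered and bounded by one. Then $\mathbb E\operatorname{tr}W^{2\nu}\le m\,C^{2\nu}(D+\nu)^\nu$ for integers $\nu\ge2$. For real Gaussian entries this follows from [20, Proposition 2.1 and Lemma 2.2]. The stated form follows by symmetrization and comparison with Gaussian entries, applied to the symmetric dilations of the real and imaginary parts of the upper triangle.

With probability tending to one, $n\asymp\pi p^2$ and $d_a,d_b\in[\pi p/2,2\pi p]$. By the matrix Chernoff inequality [21], the network without $a,b$ has algebraic connectivity at least $\pi(p-1)/2$, except with probability $p\,e^{-\pi(p-1)/16}$. So Condition B holds with $d=2\pi p$, $\gamma=1/5$ and $k=1$.

Given the edges at $a$ and $b$, the graph $G_a$ is a random graph on $m=d_a$ vertices, with $T=\pi m\asymp n^2/p^3$. By Chebyshev's inequality, its average degree is at most $2\max(T,1)$ with probability tending to one. The lower bound follows from (3.3) and Theorem 1(ii).

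For the upper bound, it suffices to prove (A.1) with $\omega=C\min(1,T^{-1/2})$. This is immediate if $T<1$, so assume $T\ge1$.

The number of discarded vertices has mean at most $me^{-T/3}\le2m/T$. Its variance is at most $m+m^2\pi$, because two degrees are independent given their common edge. By the Markov and Chebyshev inequalities, it exceeds $10m/T$ with probability at most $\min(Te^{-T/3},T^3/m)$, which tends to zero. By (a), with probability tending to one,
$$
\|A-\pi(J-I)\|\le C\sqrt T\quad\text{on the retained set.}
$$

Fix such a network, and then take any $\mu$ and $V$. Apply Lemma 1 with $M=\Phi$ and $\Xi=\Xi_0+\Xi_1$, where
$$
\Xi_0=(I+A/\pi-J)\circ\Phi,\qquad\Xi_1=A\circ(Z-\Phi)/\pi .
$$
Entrywise multiplication by a positive semidefinite matrix with unit diagonal does not increase the operator norm. Since $\lambda=C_1\sqrt T/\pi=C_1m/\sqrt T$, we have $\|\Xi_0\|\le\lambda/4$ for large $C_1$.

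The retained degrees are at most $2T$, so $\mathbb E\|\Xi_1x\|^2\le C\lambda^2\|x\|^2$. By (b) with $\nu=\lceil T\rceil+1$, and again for large $C_1$,
$$
\mathbb E\,\mathsf N(\Xi,\lambda/2)\le(4/\lambda)^{2\nu}\,\mathbb E\operatorname{tr}\Xi_1^{2\nu}\le m\,4^{-T}.
$$
Finally, $\operatorname{tr}M/\lambda\le C\sqrt T\le Cm/\sqrt T$, and the discarded vertices contribute at most $10m/T$. This proves (A.1) for $a$. The same argument applies to $b$, and (A.2), (2.1) and (2.2) complete the proof. ∎

### A.6 Proof of Theorem 3

The symbols introduced in this subsection are local to it. Put $\kappa=1+\bar\tau^2/s_-^2$ and $K=\sqrt{np}$.

Divide each study by its true standard deviation, and change the basis of $\mu$ so that $X^TX=I$. The errors become $\epsilon\sim\mathcal N(0,I_n)$. Write
$$
H=XX^T,\qquad\zeta=X^T\epsilon,\qquad e=\epsilon-X\zeta.
$$
The connectivity assumption gives $H_{ii}\le\ell:=C_0\rho^2$ for a constant $C_0$.

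A candidate matrix in $\mathcal V$ has standardized weights $1+u_i\in[1/\kappa,\kappa]$. Let $\mathcal U$ be the compact set of these vectors $u$. It contains $0$. Put $L_u=X^T\operatorname{diag}(1+u)X$. Let $\mathcal J(u)=-\sum_i\log(1+u_i)$ for the MLE. For the REMLE, add $\log\det L_u$, which has modulus at most $p\log\kappa$.

The fitted vector $\hat u$ and the difference $\hat\Delta$ between the fitted and oracle estimates of $\mu$ jointly minimize
$$
\sum_i(1+u_i)(e_i-x_i^T\Delta)^2+\mathcal J(u).\tag{A.8}
$$
They are functions of $e$, and hence independent of $\zeta$. Put $\hat e=e-X\hat\Delta$ and $D=\mathbb E\|\hat\Delta\|^2$. This expectation is finite because $\|\hat\Delta\|\le\kappa^2\|e\|$.

**The size of $\mathcal U$.** For independent centered $\xi_i$ with variances at most one,
$$
\mathbb E\sup_{u\in\mathcal U}\sum_i\xi_iu_i^\nu\le CK\qquad(\nu=1,2).\tag{A.9}
$$
To prove this, we use the contraction principle [22]. It says that applying 1-Lipschitz maps to the coordinates does not increase the expected supremum of a sum with independent uniform signs $\eta_i$.

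The quantity $u_i^\nu$ is a Lipschitz function of $(x_i^TV'x_i)^{1/2}$, where $V'$ is the candidate in the new basis. Symmetrization and contraction bound the left side of (A.9) by
$$
C\,\mathbb E\sup_{V'}\sum_i\eta_i|\xi_i|(x_i^TV'x_i)^{1/2}.
$$
If $g'\sim\mathcal N(0,V')$, then $(x_i^TV'x_i)^{1/2}$ is an absolute constant times $\mathbb E|x_i^Tg'|$. Also $\mathbb E\|g'\|^2=\sum_ix_i^TV'x_i\le\kappa n$. By homogeneity and a second contraction, the last display is at most
$$
C\sqrt n\;\mathbb E\sup_{\|v\|\le1}\sum_i\eta_i|\xi_i||x_i^Tv|\le C\sqrt n\;\mathbb E\Big\|\sum_i\eta_i|\xi_i|x_i\Big\|\le CK .
$$

**Accuracy of fitted weights.** Put
$$
\Psi(u)=\sum_iu_i^2(1+\epsilon_i^4),\qquad\Omega=\sup_u\sum_iu_i(1-\epsilon_i^2)+\sup_u\sum_iu_i^2(\epsilon_i^4-3).
$$
Then $\mathbb E\Omega\le CK$ and $\Psi(u)\le4\|u\|^2+\Omega$.

Suppose that $|q_i-\epsilon_i^2|\le3(1+\epsilon_i^2)|m_i|+3m_i^2$ for a vector $m$, and that $\sum_iu_iq_i+\mathcal J(u)\le Cp$. Since $u_i-\log(1+u_i)\ge cu_i^2$, we have
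$$
c\|u\|^2\le\Omega+C\Psi(u)^{1/2}\|m\|+C\|m\|^2+Cp.
$$
It follows that
$$
\Psi(u)\le C(\Omega+p+\|m\|^2).\tag{A.10}
$$
Comparing $\hat u$ with $0$ in (A.8) at $\Delta=\hat\Delta$ shows that this applies to $\hat u$, with $q_i=\hat e_i^2$ and $m=X(\zeta+\hat\Delta)$. Thus $\mathbb E\Psi(\hat u)\le C(K+D)$.

**A smoothed path.** Choose $\delta\in(0,1/2)$, depending only on $\kappa$, such that
$$
1-2\delta-\frac{1-\kappa^{-1}+\delta}{(1-\delta)^2}\ge\frac1{2\kappa}.\tag{A.11}
$$
Put
$$
\beta=\delta/\kappa^2,\qquad\sigma^2=1/(\beta\delta),\qquad\theta^2=4\sigma^2\delta^{-2}\ell\log(1/\rho),\qquad\mathcal E=\theta^2(K+D).
$$
For small $\rho_0$, we have $\sigma^2\ell\le\theta^2\le1$. The quantities $\rho p$, $\ell K$ and $\theta^4n$ are all at most $C\mathcal E$.

Let $g\sim\mathcal N(0,I_p)$ be independent of the data. Define
$$
a=X\hat\Delta,\quad\chi=\sigma Xg,\quad m=a+\chi,\quad S=\{i:|m_i|>\theta\},\quad b_i=m_i^2\,1\{i\notin S\}.
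$$
The choice of $\theta$ gives $\mathbb E\chi_i^21\{|\chi_i|>\delta\theta\}\le C\rho H_{ii}$. For $i\in S$, either $|m_i|\le|a_i|/(1-\delta)$ or $|\chi_i|>\delta|m_i|>\delta\theta$. Hence
$$
\mathbb E\sum_{i\in S}m_i^2\le(1-\delta)^{-2}D+C\rho p.\tag{A.12}
$$
Averaging over $g$ alone, we also have
$$
|\mathbb E_gb_i-\sigma^2H_{ii}|\le2\theta|a_i|+C\rho H_{ii}.\tag{A.13}
$$
If $|a_i|>\theta/2$, this holds because both terms on the left lie in $[0,\theta^2]$. Otherwise their difference is $a_i^2-\mathbb E_gm_i^21\{i\in S\}$, and $i\in S$ implies $|\chi_i|>|m_i|/2>\delta\theta$.

For $0\le t\le1$, put $z(t)=\epsilon-tm$ and
$$
q_i(t)=(1-t^2b_i)z_i(t)^2,\qquad G(t)=\min_{u\in\mathcal U}\Big\{\sum_iu_i(q_i(t)-H_{ii})+\mathcal J(u)\Big\}.
$$
Let $\Lambda$ be the minimum of (A.8) minus $\|e\|^2$. Then $\Lambda=\sum_i\hat u_i\hat e_i^2+\mathcal J(\hat u)+\|\hat\Delta\|^2$.

**The endpoint $t=0$.** Choose a minimizer $u^\circ$ for $G(0)$ that depends only on the $\epsilon_i^2$. Evaluating (A.8) at $(u^\circ,0)$ gives
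$$
\Lambda\le G(0)+\sum_iu_i^\circ(e_i^2-\epsilon_i^2+H_{ii}).
$$
Put $\xi_i=\epsilon_i^2-1$. Given the squared errors, the last sum has mean
$$
-2\sum_iu_i^\circ H_{ii}\xi_i+\sum_{i,j}u_i^\circ H_{ij}^2\xi_j.
$$
The first part has expectation at most $C\ell K$ by (A.9). The second has expectation at most $C\sqrt n\,(\sum_{i,j}H_{ij}^4)^{1/2}\le C\ell K$. Therefore $\mathbb E\Lambda\le\mathbb EG(0)+C\mathcal E$.

**The endpoint $t=1$.** We have $z(1)=\hat e+X(\zeta-\sigma g)$, and $\zeta-\sigma g$ is independent of $(\hat u,\hat e)$. Inserting $\hat u$ in $G(1)$ gives
$$
\mathbb EG(1)\le\mathbb E\Lambda-D+\mathbb E\sum_i\hat u_i\{\sigma^2H_{ii}-b_iz_i(1)^2\}.
$$
Write the term in braces as
$$
\sigma^2H_{ii}(1-\epsilon_i^2)+(\sigma^2H_{ii}-b_i)\epsilon_i^2+b_i(\epsilon_i^2-z_i(1)^2).
$$
The first part contributes at most $C\ell K$, by (A.9). By (A.13), the second contributes at most
$$
2\theta\,\mathbb E\{\Psi(\hat u)^{1/2}\|\hat\Delta\|\}+C\rho p\le\delta D+C\mathcal E.
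$$
The third contributes at most $C\theta^2\,\mathbb E\{\Psi(\hat u)+\|m\|^2\}\le C\mathcal E$. Combining the two endpoints, we obtain
$$
(1-\delta)D\le\mathbb E\{G(0)-G(1)\}+C\mathcal E.\tag{A.14}
$$

**The derivative.** Choose a measurable minimizer $u=u(t)$ that depends only on $t$, $m$ and the $z_i(t)^2$. Comparison with $0$ and (A.10) give $\mathbb E\Psi(u)\le C(K+D)$. The function $G$ is Lipschitz. With $v_i=(1-t^2b_i)u_i$, the envelope formula gives, for almost every $t$,
$$
-G'(t)=2\sum_i(v_im_iz_i+tu_ib_iz_i^2).
$$

Let $Q$ be the law under which $\hat\Delta+\sigma g$ is replaced by an $\mathcal N(0,\sigma^2I_p)$ vector independent of $\epsilon$. The Kullback–Leibler divergence of the true law of $(\epsilon,\hat\Delta+\sigma g)$ from $Q$ is $D/(2\sigma^2)$.

Under $Q$, given $m$, we have $z\sim\mathcal N(-tm,I)$. Given also all $|z_i|$, the signs of the $z_i$ are independent and $v$ is fixed. The conditional mean of $\exp(\beta v_im_iz_i)$ is
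$$
\varphi_i=\frac{\cosh\{(t-\beta v_i)m_iz_i\}}{\cosh(tm_iz_i)} .
$$
Since $\kappa^{-1}-1\le v_i\le\kappa-1$,
$$
(t-\beta v_i)^2\le s^2:=t^2+2\beta t(1-\kappa^{-1})+\beta^2\kappa^2.
$$
Direct integration gives
$$
\mathbb E_Q\Big\{\frac{\cosh(sm_iz_i)}{\cosh(tm_iz_i)}\Bigm| m\Big\}=e^{(s^2-t^2)m_i^2/2}.
$$
Using this bound for $i\in S$, we find that $\mathbb E_Qe^Y\le1$, where
$$
Y=\beta\sum_iv_im_iz_i-\sum_{i\notin S}\log\varphi_i-\frac{s^2-t^2}2\sum_{i\in S}m_i^2 .
$$
The entropy inequality $\mathbb EY\le\mathrm{KL}+\log\mathbb E_Qe^Y$ now gives $\mathbb EY\le D/(2\sigma^2)$ under the true law.

For $i\notin S$, we have $b_i=m_i^2\le\theta^2$ and $|z_i|\le|\epsilon_i|+1$. From $x^2/2-x^4/12\le\log\cosh x\le x^2/2$, we get
$$
\begin{aligned}
\beta^{-1}\log\varphi_i+tu_ib_iz_i^2&\le t(u_i-v_i)b_iz_i^2+\frac\beta2v_i^2b_iz_i^2+\frac{b_i^2z_i^4}{12\beta}\\
&\le C(\theta^2u_i^2+\theta^4)(1+\epsilon_i^4).
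\end{aligned}
$$
The sum of the right sides has expectation at most $C\mathcal E$. Integrating over $t$, and using $1/(\beta\sigma^2)=\beta\kappa^2=\delta$, we obtain
$$
\mathbb E\{G(0)-G(1)\}\le\delta D+(1-\kappa^{-1}+\delta)\,\mathbb E\sum_{i\in S}m_i^2+C\mathcal E .
$$
With (A.11), (A.12) and (A.14), this gives $D\le C\theta^2(K+D)$. For small $\rho_0$, we conclude that
$$
D\le Cp\rho\log(1/\rho),\qquad\mathbb E\|\hat u\|^2\le CK.\tag{A.15}
$$

**Averaging over comparisons.** For numbers $f_0,\dots,f_p$ with mean $\bar f$,
$$
\operatorname{avg}(f_j-f_l)^2=\frac2p\sum_j(f_j-\bar f)^2.
$$
The connectivity assumption therefore gives $\operatorname{avg}rr^T\preceq(C/n)I$ in the standardized basis, where $h=\|r\|$.

For each pair, $h^{-2}$ is at most the total weight of the studies of either treatment. Thus $\operatorname{avg}h^{-2}\le Cn/p$, and $\operatorname{avg}h^2\ge cp/n$ by Jensen's inequality. Since $\operatorname{avg}\mathbb E(r^T\hat\Delta)^2\le CD/n$, the first claim follows from (A.15) and (2.1).

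Finally, $|h(\hat V)-h|\le\|(L_{\hat u}^{-1}-I)r\|$, and
$$
\|L_{\hat u}^{-1}-I\|_F^2\le\kappa^2\sum_{i,j}H_{ij}^2\hat u_i\hat u_j\le\kappa^2\ell\|\hat u\|^2.
$$
Hence $\operatorname{avg}\mathbb E(h(\hat V)-h)^2\le C\rho p/n$. The second claim follows from (2.2) and the Cauchy–Schwarz inequality. ∎
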